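\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cC}{\mathcal C}
\newcommand{\oP}{o_{\PP}(1)}
\newcommand{\bh}{\widehat\beta^{h}_{\mathrm{cvx}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\prox}{Prox}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\pliminf}{p-liminf}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
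\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\title{A Short Proof of the Bayes-VAMP Lower Bound:\\
Convex Regularization under Right-Rotationally Invariant Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tan, Yang and Rush proved that, for right-rotationally invariant designs, no admissible convex-penalized least squares estimator has smaller asymptotic risk than Bayes VAMP. We give a short, self-contained proof under the same hypotheses. We prescribe an effective noise level just below the Bayes fixed point. The remaining parameters of a stationary VAMP iteration then come from the intermediate value theorem in one variable. Monotonicity of the subdifferential compares each iterate with an arbitrary minimizer, and the resulting inequalities telescope. The argument needs neither convergence of the iteration nor a risk formula for a perturbed estimator. It also recovers the uniform strict gap for priors whose Gaussian smoothing is not log-concave.
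\end{abstract}

\tableofcontents

\section{Introduction}

Ridge regression, the Lasso and the elastic net all add a convex penalty to the squared loss. How small can the estimation error be made by a good choice of penalty? For iid Gaussian designs, \citet{CM} bounded it below by the risk of Bayes approximate message passing (AMP). \citet[Theorem~3.6]{TYR} proved the corresponding bound for separable penalties and right-rotationally invariant designs. There the benchmark is the risk of Bayes vector AMP (VAMP), which depends on the whole spectrum of the design. The present paper gives a simpler proof of their theorem.

\medskip\noindent\textbf{Statistical model.}
The data are $X\in\R^{n\times p}$ and $y=X\beta^\star+\varepsilon$, where $n/p\to\delta\in(0,\infty)$ and the noise is Gaussian with variance $\sigma^2$. Given a convex scalar penalty $h$, the estimator is any measurable selection
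\begin{equation}\label{eq:est}
\bh\in\argmin_{\beta\in\R^p}\Big\{\frac12\|y-X\beta\|_2^2+\sum_{j=1}^p h(\beta_j)\Big\}.
\end{equation}

\noindent\textbf{A motivating example.}
Both earlier proofs add an oracle term $\frac\lambda2\|\beta-\beta^\star\|_2^2$ to the objective, which for $\lambda>0$ can only reduce the error. If $X$ is orthogonal, the perturbed estimator is a proximal denoiser applied to $\beta^\star$ in Gaussian noise of variance $\nu=\sigma^2/(1+\lambda)^2$. The Bayes fixed point for this design is $\sigma^2$. So we may choose $\nu$ first and solve for $\lambda$, and $\lambda$ is positive whenever $\nu$ is below the Bayes fixed point. We show that the same order of choices works for a general spectrum.

\subsection{Main contributions}

\begin{enumerate}[label=(\roman*),leftmargin=2.4em]
\item \textbf{A fixed-point problem in one variable.}
\citet{TYR} fix $\lambda$, solve for two unknowns by the Poincar\'e--Miranda theorem, and control boundary signs as $\lambda\downarrow0$. They treat affine penalties and flat spectra separately, and they split the remaining case according to whether the posterior mean is a proximal map. We fix $\nu$, which leaves one unknown. One inequality for monotone functions (Lemma~\ref{lem:prior}) removes these case distinctions, and no derivative of the Bayes risk is needed.

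\item \textbf{A lower bound without convergence of the iteration.}
The original proof computes the limiting risk of the perturbed estimator. It tracks the covariances between VAMP iterates and proves that they contract, using a Hermite expansion and Price's identity. We compare the iterates directly with $\bh$ through a telescoping sum. The perturbed estimator does not appear in our proof.

\item \textbf{A self-contained argument.}
The telescoping sum needs only two norms and two inner products at each step. We derive these from Haar invariance (Lemma~\ref{lem:haar}), so no state evolution theorem is assumed.
\end{enumerate}

We obtain Theorem~3.6 of \citet{TYR} in full, and their strict-gap result, Theorem~3.10(ii), as a corollary. Their exact risk formula (Theorem~3.4) and attainment result (Theorem~3.10(i)) are separate statements, which we neither use nor reprove.

\subsection{Relation to prior work}

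The closest work is \citet{TYR}. The theorem, the admissible class and the stationary equations are taken from there, the last in different coordinates. Lemma~\ref{lem:spec} and the way the spectrum near zero enters come from their Appendix~C, and we include the short proofs. The oracle perturbation behind those equations is due to \citet{CM}. Solving for a regularization strength in terms of state evolution parameters resembles the calibration used by \citet{BM12} for the Lasso. Starting an iteration at its fixed point as a proof device appears in \citet{DM} and, for VAMP, in \citet{LS}.

The link between VAMP and Peaceman--Rachford splitting is discussed by \citet{Fletcher} and \citet{Manoel}. Summing a one-step inequality is the usual route to ergodic rates for splitting methods; see \citet{DY}. We apply that device to a stationary iteration to bound the error of a minimizer from below.

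Lemma~\ref{lem:haar} is a weak form of the state evolution of \citet{RSF} and \citet{Takeuchi}. Its proof uses the conditioning method of \citet{Bolthausen} and \citet{BM11}. The Haar matrix is exposed one direction at a time, as in \citet{Lu} and the Gram--Schmidt version of \citet{Cakmak}.

Lemma~\ref{lem:prior} uses the classical Yosida regularization. It concerns approximation of a score by monotone functions, a problem studied by \citet{Feng}. A related monotonicity in the noise level, for projections onto convex sets, is used by \citet{Han} to prove uniqueness of a fixed point.

\subsection{Organization of the paper}

Section~\ref{sec:model} recalls the setting. Section~\ref{sec:main} states two propositions and deduces the lower bound and the strict gap from them. Section~\ref{sec:width} comments on the width condition. The propositions are proved in Appendices~\ref{app:scalar} and~\ref{app:transfer}.

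\section{Model and the lower bound}\label{sec:model}

All assumptions and definitions in this section are those of \citet[Section~2]{TYR}.

\subsection{Model and penalties}

Write $W_2$ for the Wasserstein-2 distance. For random variables $Q_p$, the statement $\pliminf Q_p\ge\ell$ means that $\PP(Q_p<\ell-\epsilon)\to0$ for every $\epsilon>0$.

\begin{assumption}[Design]\label{a:design}
We have a singular value decomposition $X=U\Sigma V^T$ with $V$ Haar on $\mathbb O(p)$ and independent of $(U,\Sigma,\beta^\star)$. Almost surely, $\limsup_p\|X\|_{\rm op}<\infty$ and the empirical law of the diagonal entries $s_1,\dots,s_p$ of $\Sigma^T\Sigma$ converges in $W_2$ to $\mu$. The law $\mu$ has compact support in $[0,\infty)$ and positive mean.
\end{assumption}

\begin{assumption}[Noise]
The vector $\varepsilon\sim N(0,\sigma^2I_n)$, with $\sigma^2>0$ fixed, is independent of $(U,\Sigma,V,\beta^\star)$.
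\end{assumption}

\begin{assumption}[Signal]
Almost surely, the empirical law of the entries of $\beta^\star$ converges in $W_2$ to a law $\pi$ with finite second moment.
\end{assumption}

\begin{assumption}[Penalty]\label{a:pen}
The penalty $h$ lies in the class $\cC$ of proper, lower semicontinuous, nonconstant convex functions $\R\to\R\cup\{+\infty\}$. For each $p$, the minimum in \eqref{eq:est} is attained almost surely.
\end{assumption}

For $\kappa>0$ let $\prox_{\kappa h}(y)=\argmin_x\{\frac12(x-y)^2+\kappa h(x)\}$. This map is nondecreasing and one-Lipschitz, and
\begin{equation}\label{eq:prox}
\prox_{\kappa h}(x+\kappa u)=x\quad\Longleftrightarrow\quad u\in\partial h(x).
\end{equation}

\subsection{The scalar benchmark}

Let $B^\star\sim\pi$, $Z\sim N(0,1)$ and $S\sim\mu$ be independent, and put $Y_\nu=B^\star+\sqrt\nu Z$. The minimum mean squared error is $m_\pi(\nu)=\E(\E[B^\star\mid Y_\nu]-B^\star)^2$. Comparison with the best linear estimator shows that $m_\pi(\nu)<\nu$. The prior stage and the spectrum stage of Bayes VAMP are
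\[
\mathcal E_\pi(\nu)=\frac{m_\pi(\nu)}{1-m_\pi(\nu)/\nu},\qquad
L_\mu(\omega)=\frac{\E[\sigma^2/(\sigma^2+\omega S)]}{\E[S/(\sigma^2+\omega S)]}
=\Big(\E\frac{S}{\sigma^2+\omega S}\Big)^{-1}-\omega .
\]
The benchmark is $m_\pi(\tau_B^+)$, where $\tau_B^+>0$ is the greatest fixed point of $L_\mu\circ\mathcal E_\pi$. From now on, $\tau=\tau_B^+$ and $\omega=\mathcal E_\pi(\tau)\ge0$. All we use about these two numbers is
\begin{equation}\label{eq:bayes}
\frac{m_\pi(\tau)}{\tau}=\frac{\omega}{\tau+\omega},\qquad
\E\frac{S}{\sigma^2+\omega S}=\frac1{\tau+\omega},
\end{equation}
which restates $\omega=\mathcal E_\pi(\tau)$ and $\tau=L_\mu(\omega)$.

\subsection{The admissible penalty class}

The risk and the mean slope of the proximal denoiser are
\[
R_h(\kappa,\nu)=\E\big(\prox_{\kappa h}(Y_\nu)-B^\star\big)^2,\qquad
A_h(\kappa,\nu)=\E\prox_{\kappa h}'(Y_\nu)\in[0,1].
\]
Gaussian integration by parts and the Cauchy--Schwarz inequality give
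\begin{equation}\label{eq:stein}
\E\big[Z(\prox_{\kappa h}(Y_\nu)-B^\star)\big]=\sqrt\nu\,A_h(\kappa,\nu),
\qquad R_h(\kappa,\nu)\ge\nu A_h(\kappa,\nu)^2 .
\end{equation}
Set $q=\PP(S>0)$ and $I_+=\E[S^{-1}\mathbf 1_{\{S>0\}}]$.

\begin{definition}
A penalty $h\in\cC$ has \emph{$q$-bounded width} if, for some $\epsilon_0\in(0,\tau)$,
\begin{equation}\label{eq:width}
\limsup_{\kappa\to\infty}\ \sup_{\nu\in[\tau-\epsilon_0,\tau]}A_h(\kappa,\nu)<q .
\end{equation}
If $q<1$ and $I_+<\infty$, the admissible class $\cC_{\rm LB}$ consists of the penalties with $q$-bounded width. Otherwise $\cC_{\rm LB}=\cC$.
\end{definition}

\section{Main results}\label{sec:main}

\subsection{Stationary parameters and the error they certify}

For $c>0$ define
\begin{align*}
G(c)&=\E\frac1{S+c}, & b(c)&=\E\frac S{S+c}=1-cG(c),\\
M(c)&=\E\frac S{(S+c)^2}, & D(c)&=\frac1{G(c)^2}\Var\Big(\frac1{S+c}\Big).
\end{align*}

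\begin{definition}\label{def:stat}
Given $\nu,\kappa,c>0$, write $a=A_h(\kappa,\nu)$ and $r=R_h(\kappa,\nu)$. The triple $(\nu,\kappa,c)$ is \emph{stationary} if
\begin{equation}\label{eq:stat}
G(c)=\kappa a,\qquad a^2\nu=\sigma^2M(c)+(r-a^2\nu)D(c).
\end{equation}
Its \emph{strength} is $\lambda=(a-b(c))/G(c)$.
\end{definition}

These are the VAMP fixed-point equations for an oracle perturbation of strength $\lambda$, written so that $\lambda$ is an output. The first proposition solves them at a prescribed noise level. The second turns a solution into a lower bound.

\begin{proposition}[Existence]\label{prop:scalar}
Let $h\in\cC_{\rm LB}$, and suppose that $\dom h$ is not a single point. For every $\nu<\tau$ close enough to $\tau$, there is a stationary triple $(\nu,\kappa,c)$ of positive strength.
\end{proposition}

\begin{proposition}[Comparison]\label{prop:transfer}
Under Assumptions~\ref{a:design}--\ref{a:pen}, every stationary triple $(\nu,\kappa,c)$ of positive strength satisfies
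\[
\pliminf_{p\to\infty}\frac1p\|\bh-\beta^\star\|_2^2\ge R_h(\kappa,\nu).
\]
\end{proposition}

\subsection{The lower bound for convex estimation}

\begin{theorem}[Bayes-VAMP lower bound]\label{thm:main}
Under Assumptions~\ref{a:design}--\ref{a:pen}, for every $h\in\cC_{\rm LB}$ and every measurable minimizer in \eqref{eq:est},
\[
\pliminf_{p\to\infty}\frac1p\|\bh-\beta^\star\|_2^2
\ \ge\ \inf_{\kappa>0}R_h(\kappa,\tau_B^+)\ \ge\ m_\pi(\tau_B^+).
\]
\end{theorem}

Dropping the middle term and taking the infimum over $h$ gives Theorem~3.6 of \citet{TYR}.

\begin{proof}
The second inequality holds because the posterior mean minimizes squared error. If $\dom h=\{x_0\}$, then $\bh=x_0\mathbf 1$, and its error tends to $\E(x_0-B^\star)^2$, which equals $R_h(\kappa,\tau)$ for all $\kappa$. Otherwise, for each $\nu<\tau$ near $\tau$, Propositions~\ref{prop:scalar} and~\ref{prop:transfer} bound the left side below by $\inf_\kappa R_h(\kappa,\nu)$. Since proximal maps are one-Lipschitz,
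\[
R_h(\kappa,\nu)^{1/2}\ge R_h(\kappa,\tau)^{1/2}-(\sqrt\tau-\sqrt\nu)\qquad\text{for all }\kappa>0.
\]
Let $\nu\uparrow\tau$.
\end{proof}

\subsection{Strict gaps}

\begin{corollary}\label{cor:gap}
Suppose that $\pi*N(0,\tau_B^+)$ is not log-concave. Then Theorem~\ref{thm:main} holds with $m_\pi(\tau_B^+)+\Delta$ on the right, where $\Delta>0$ depends only on $(\mu,\pi,\sigma^2)$.
\end{corollary}

\begin{proof}
Let $\varphi$ be the smooth positive density of $Y_\tau$. By Tweedie's formula, the posterior mean is $f(y)=y+\tau(\log\varphi)'(y)$. Let $\Delta$ be the squared distance in $L^2(\varphi)$ from $f$ to the one-Lipschitz functions. Then
\[
R_h(\kappa,\tau)=m_\pi(\tau)+\|\prox_{\kappa h}-f\|_{L^2(\varphi)}^2\ge m_\pi(\tau)+\Delta .
\]
If $\Delta=0$, the continuous function $f$ is an almost everywhere limit of one-Lipschitz functions, so $f'\le1$. This gives $(\log\varphi)''\le0$, contrary to the hypothesis.
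\end{proof}

\section{Where bounded width is used}\label{sec:width}

Condition \eqref{eq:width} enters only at the end of Appendix~\ref{app:scalar}, through its consequence $\liminf_{\kappa\to\infty}A_h(\kappa,\nu)<q$. Because $0\le\prox_{\kappa h}'\le1$, the difference $|A_h(\kappa,\nu)-A_h(\kappa,\tau)|$ is at most the total variation distance between $N(0,\nu)$ and $N(0,\tau)$. Hence Theorem~\ref{thm:main} and Corollary~\ref{cor:gap} remain true if \eqref{eq:width} is replaced by $\liminf_{\kappa\to\infty}A_h(\kappa,\tau)<q$.

\appendix

\section{Proof of Proposition~\ref{prop:scalar}}\label{app:scalar}

Fix $\nu\in(0,\tau)$, with $\nu\ge\tau-\epsilon_0$ if \eqref{eq:width} is imposed. Abbreviate $P_\kappa=\prox_{\kappa h}$, $a=A_h(\kappa,\nu)$ and $r=R_h(\kappa,\nu)$.

\subsection{One inequality for each stage}

\begin{lemma}[Prior stage]\label{lem:prior}
For every $\kappa>0$, we have $r-a^2\nu\ge(\nu/\tau)\,\omega(1-a)^2$.
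\end{lemma}

\begin{proof}
We first show that every continuous nondecreasing $\psi:\R\to\R$ satisfies
\begin{equation}\label{eq:mono}
\E\big(Z-\psi(Y_\nu)\big)^2\ge k,\qquad\text{where } k:=m_\pi(\tau)/\tau<1 .
\end{equation}
Let $d=\sqrt\tau-\sqrt\nu>0$. The map $y\mapsto y+d\,\psi(y)$ is an increasing bijection of $\R$, so the equation $Y'+d\,\psi(Y')=Y_\tau$ defines $Y'$ as a function of $Y_\tau$. Since $Y_\tau=Y_\nu+dZ$, we have $Z-\psi(Y')=(Y'-Y_\nu)/d$. By monotonicity, the two brackets in
\[
Z-\psi(Y_\nu)=\big[Z-\psi(Y')\big]+\big[\psi(Y')-\psi(Y_\nu)\big]
\]
have a nonnegative product. Hence $|Z-\psi(Y_\nu)|\ge|Z-\psi(Y')|$. Moreover,
\[
\sqrt\tau\,\big(Z-\psi(Y')\big)=\big(Y_\tau-\sqrt\tau\,\psi(Y')\big)-B^\star
\]
is the error of an estimator of $B^\star$ based on $Y_\tau$. Its second moment is at least $m_\pi(\tau)$, which proves \eqref{eq:mono}.

For $\theta\ge0$, the function $\psi(y)=\theta(y-P_\kappa(y))/\sqrt\nu$ is continuous and nondecreasing. By \eqref{eq:stein}, inequality \eqref{eq:mono} for this function reads
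\[
\big(1-\theta(1-a)\big)^2+\theta^2\,\frac{r-a^2\nu}{\nu}\ge k .
\]
If $a<1$, take $\theta=(1-k)/(1-a)$ to get $r-a^2\nu\ge\nu(1-a)^2k/(1-k)$. By \eqref{eq:bayes}, $k/(1-k)=\omega/\tau$. If $a=1$, the claim is already in \eqref{eq:stein}.
\end{proof}

\begin{lemma}[Spectrum stage]\label{lem:spec}
For every $c>0$,
\[
\tau\,b(c)^2\le\sigma^2M(c)+\omega\Var\Big(\frac S{S+c}\Big)=\sigma^2M(c)+\omega(1-b(c))^2D(c).
\]
\end{lemma}

\begin{proof}
By the Cauchy--Schwarz inequality and \eqref{eq:bayes},
\[
b(c)^2\le\E\frac{S}{\sigma^2+\omega S}\ \E\frac{S(\sigma^2+\omega S)}{(S+c)^2}
=\frac1{\tau+\omega}\Big(\sigma^2M(c)+\omega\,\E\frac{S^2}{(S+c)^2}\Big).
\]
Multiply by $\tau+\omega$ and subtract $\omega\,b(c)^2$. The equality in the lemma follows from $S/(S+c)=1-c/(S+c)$ and $cG(c)=1-b(c)$.
\end{proof}

Consider the defect in the second equation of \eqref{eq:stat},
\[
\Phi(\kappa,c)=a^2\nu-\sigma^2M(c)-(r-a^2\nu)D(c).
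\]
Suppose that $a\le b(c)$. Then $(1-a)^2\ge(1-b(c))^2$. Since $M(c)>0$ and $\nu<\tau$, the two lemmas give
\[
\sigma^2M(c)+(r-a^2\nu)D(c)>\frac\nu\tau\Big(\sigma^2M(c)+\omega(1-b(c))^2D(c)\Big)\ge\nu\,b(c)^2\ge a^2\nu .
\]
Thus, for all $\kappa,c>0$,
\begin{equation}\label{eq:sign}
\Phi(\kappa,c)\ge0\quad\Longrightarrow\quad a>b(c).
\end{equation}
In particular, every stationary triple at noise level $\nu$ has positive strength. It remains to find one.

\subsection{The intermediate value argument}

\emph{Step 1: dependence on $\kappa$.}
Let $x=P_\kappa(y)$ and $u=(y-x)/\kappa$. By \eqref{eq:prox}, $x=P_{\kappa'}(x+\kappa'u)$ for every $\kappa'>0$, so
\[
|P_{\kappa'}(y)-P_\kappa(y)|\le|1-\kappa'/\kappa|\,|y-P_\kappa(y)| .
\]
Therefore $\kappa\mapsto P_\kappa(Y_\nu)$ is continuous in $L^2$, and bounded in $L^2$ on $(0,1]$. By \eqref{eq:stein}, $a$ and $r$ are continuous in $\kappa$, and $r$ is bounded on $(0,1]$.

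Choose $x_1<x_2$ in the interior of $\dom h$, and $u_i\in\partial h(x_i)$. By \eqref{eq:prox}, $P_\kappa$ increases by $x_2-x_1$ across $[x_1+\kappa u_1,x_2+\kappa u_2]$. The density of $Y_\nu$ is continuous and positive. Hence $a=\E P_\kappa'(Y_\nu)$ is positive for all $\kappa$, and is bounded away from zero on $(0,1]$.

\medskip\noindent\emph{Step 2: eliminating $c$.}
The function $G$ is a continuous decreasing bijection from $(0,\infty)$ onto $(0,G(0+))$. Let
\[
\kappa_*=\inf\{\kappa>0:\kappa a\ge G(0+)\}\in(0,\infty].
\]
On $(0,\kappa_*)$, the equation $G(c)=\kappa a$ defines a continuous function $c=c(\kappa)$. We need a zero of $\Phi(\kappa,c(\kappa))$. As $\kappa\downarrow0$ we have $c\to\infty$. Then $c/(S+c)\to1$ boundedly, so $M(c)\to0$ and $D(c)\to0$. By Step~1, $\Phi(\kappa,c(\kappa))>0$ for small $\kappa$.

\medskip\noindent\emph{Step 3: the other endpoint.}
Suppose that there is no zero. Then $\Phi>0$ on all of $(0,\kappa_*)$. By \eqref{eq:sign} and \eqref{eq:stein},
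\begin{equation}\label{eq:nozero}
a>b(c)\qquad\text{and}\qquad\sigma^2M(c)<a^2\nu\le\nu\qquad\text{for all }\kappa<\kappa_* .
\end{equation}
We claim that $c\to0$ as $\kappa\uparrow\kappa_*$. If $\kappa_*<\infty$, this holds because $\kappa a\to G(0+)$. If $\kappa_*=\infty$, then $c\,b(c)<ca=cG(c)/\kappa\le1/\kappa\to0$. The function $c\,b(c)=\E[cS/(S+c)]$ is positive and increasing, so again $c\to0$.

As $c\to0$, we have $b(c)\to q$, $M(c)\to I_+$ and $\Var(S/(S+c))\to q(1-q)$. Passing to the limit in \eqref{eq:nozero} and in Lemma~\ref{lem:spec} gives
\[
\sigma^2I_+\le\nu<\tau\qquad\text{and}\qquad\tau q^2\le\sigma^2I_++\omega\,q(1-q).
\]
These force $I_+<\infty$ and $q<1$, so $h$ satisfies \eqref{eq:width}. Also $q<1$ gives $G(0+)=\infty$, and hence $\kappa_*=\infty$. The first inequality in \eqref{eq:nozero} now yields $\liminf_{\kappa\to\infty}A_h(\kappa,\nu)\ge q$, which contradicts \eqref{eq:width}. \qed

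\section{Proof of Proposition~\ref{prop:transfer}}\label{app:transfer}

On $\R^p$ we use the inner product $\ip{x}{x'}=p^{-1}x^Tx'$ and its norm $\|\cdot\|$. Thus the all-ones vector $\mathbf 1$ is a unit vector, and a standard Gaussian vector has norm close to one. Limits are in probability as $p\to\infty$, with the iteration index fixed. A vector is $\oP$ if its norm is.

\subsection{A stationary Haar recursion}

\begin{lemma}\label{lem:haar}
Let $F,\widetilde F:\R^p\to\R^p$ be random maps whose Lipschitz constants have a deterministic bound independent of $p$. Let $V$ be Haar on $\mathbb O(p)$ and independent of $(F,\widetilde F)$. Suppose that there are $\alpha,\tilde\alpha\ge0$ such that, for $\zeta\sim N(0,I_p)$ independent of $(F,\widetilde F)$,
\begin{equation}\label{eq:hyp}
\|F(\alpha\zeta)\|\to\tilde\alpha,\quad \ip{\zeta}{F(\alpha\zeta)}\to0,\qquad
\|\widetilde F(\tilde\alpha\zeta)\|\to\alpha,\quad \ip{\zeta}{\widetilde F(\tilde\alpha\zeta)}\to0 .
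\end{equation}
Define $z_0=\alpha V\mathbf 1$, $v_t=F(z_t)$ and $z_{t+1}=V\widetilde F(V^Tv_t)$. Then, for every $t\ge0$,
\begin{equation}\label{eq:se}
\|z_t\|\to\alpha,\qquad\|v_t\|\to\tilde\alpha,\qquad\ip{z_t}{v_t}\to0,\qquad\ip{z_{t+1}}{v_t}\to0 .
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: inputs near a Gaussian span.}
Let $\zeta_0,\dots,\zeta_t$ be iid standard Gaussian vectors independent of $F$. We claim that any random vector $z$, which may depend on all of these, satisfies
\begin{equation}\label{eq:span}
\left.\begin{aligned}&\|z\|\to\alpha\\ &\operatorname{dist}\big(z,\spn(\zeta_0,\dots,\zeta_t)\big)\to0\end{aligned}\right\}
\quad\Longrightarrow\quad
\left\{\begin{aligned}&\|F(z)\|\to\tilde\alpha\\ &\ip{\zeta_i}{F(z)}\to0\quad(i\le t).\end{aligned}\right.
\end{equation}
For a fixed $\theta$ with $\sum_{i\le t}\theta_i^2=1$, the vector $\zeta_\theta=\sum_i\theta_i\zeta_i$ is standard Gaussian. The vector $\zeta_i-\theta_i\zeta_\theta$ is centered Gaussian and independent of $(\zeta_\theta,F)$, and its inner product with $F(\alpha\zeta_\theta)$ has conditional variance at most $\|F(\alpha\zeta_\theta)\|^2/p$. So \eqref{eq:hyp} gives the conclusion of \eqref{eq:span} for $z=\alpha\zeta_\theta$. The quantities in that conclusion are Lipschitz in $\theta$, with constants bounded in probability. A finite net therefore makes the convergence uniform in $\theta$. Finally, the Gram matrix of the $\zeta_i$ tends to the identity, so any $z$ as in \eqref{eq:span} equals $\alpha\zeta_\theta+\oP$ for some random $\theta$ on the sphere. This proves the claim. It also holds for $\widetilde F$, with $\alpha$ and $\tilde\alpha$ exchanged.

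\medskip\noindent\emph{Step 2: exposing $V$.}
We build orthonormal vectors $g_0,e_0,g_1,e_1,\dots$, up to any fixed index, such that
\[
z_t\in\spn(g_0,e_0,\dots,e_{t-1},g_t),\qquad v_t\in\spn(g_0,e_0,\dots,g_t,e_t).
\]
At each stage we know $F$, $\widetilde F$, the vectors built so far, and their images under $V^T$. Begin by revealing $g_0=V\mathbf 1$. Once $g_t$ is known, so are $z_t$ and $v_t$. Obtain $e_t$ from $v_t$ by a Gram--Schmidt step, and reveal $V^Te_t$. This determines $V^Tv_t$, and hence $V^Tz_{t+1}=\widetilde F(V^Tv_t)$. Obtain $V^Tg_{t+1}$ from $V^Tz_{t+1}$ by a Gram--Schmidt step against the known images, and reveal $g_{t+1}$. If a Gram--Schmidt residual vanishes, use instead the first coordinate vector whose residual does not.

Given what is known, $V$ is a uniformly distributed isometry between the orthogonal complements of the two known subspaces. This follows by induction: rotations that fix the known vectors preserve both the Haar law and the information revealed. Consequently each revealed vector $g$ is conditionally uniform on the unit sphere of $E^\perp$, for a known subspace $E$ of bounded dimension.

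Using fresh randomness, let $\chi$ be distributed as the norm of a standard Gaussian vector in $E^\perp$, and let $\zeta'$ be an independent standard Gaussian vector in $E$. Then $\chi g+\zeta'$ is standard Gaussian in $\R^p$, is independent of the past, and equals $g+\oP$. In this way we obtain iid standard Gaussian vectors $\zeta_i,\tilde\zeta_i$, independent of $(F,\widetilde F)$, with
\[
g_i=\zeta_i+\oP,\qquad V^Te_i=\tilde\zeta_i+\oP .
\]

\noindent\emph{Step 3: induction.}
Suppose that $\|z_t\|\to\alpha$ and that $z_t$ is within $\oP$ of $\spn(g_0,\dots,g_t)$, as is true for $t=0$. By \eqref{eq:span}, $\|v_t\|\to\tilde\alpha$ and $\ip{g_i}{v_t}\to0$ for $i\le t$. So $v_t$ is within $\oP$ of $\spn(e_0,\dots,e_t)$, and $V^Tv_t$ is within $\oP$ of $\spn(\tilde\zeta_0,\dots,\tilde\zeta_t)$. Applying \eqref{eq:span} to $\widetilde F$ gives $\|z_{t+1}\|\to\alpha$ and
\[
\ip{e_i}{z_{t+1}}=\ip{V^Te_i}{\widetilde F(V^Tv_t)}\to0\qquad(i\le t).
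\]
So $z_{t+1}$ is within $\oP$ of $\spn(g_0,\dots,g_{t+1})$, which closes the induction. The inner products in \eqref{eq:se} vanish because every $g_i$ is orthogonal to every $e_j$.
\end{proof}

\subsection{Comparison with an arbitrary minimizer}

Fix a stationary triple with $a$, $r$ and $\lambda>0$ as in Definition~\ref{def:stat}. Put
\[
\eta=\frac1{G(c)}=\frac1{\kappa a},\qquad\alpha=a\sqrt\nu,\qquad\tilde\alpha=\sqrt{r-a^2\nu}.
\]
Since $b(c)=1-c/\eta$, we have $\lambda=c-(1-a)\eta$.

\medskip\noindent\emph{Step 1: the iteration.}
With the proximal map acting coordinatewise, define
\[
F(z)=\prox_{\kappa h}(\beta^\star+z/a)-\beta^\star-z,\qquad
\widetilde F(v)=(\Sigma^T\Sigma+cI)^{-1}(\Sigma^TU^T\varepsilon+\eta v)-v .
\]
This pair is independent of $V$, and the Lipschitz constants are at most $1+1/a$ and $1+\eta/c$. We may write $(\Sigma^TU^T\varepsilon)_j=\sigma\sqrt{s_j}\,\xi_j$ with $\xi\sim N(0,I_p)$ independent of $\Sigma$. Then
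\begin{align*}
F(\alpha\zeta)_j&=\prox_{\kappa h}(\beta_j^\star+\sqrt\nu\,\zeta_j)-\beta_j^\star-\alpha\zeta_j,\\
\widetilde F(\tilde\alpha\zeta)_j&=\frac{\sigma\sqrt{s_j}}{s_j+c}\,\xi_j+\Big(\frac\eta{s_j+c}-1\Big)\tilde\alpha\zeta_j .
\end{align*}
The empirical laws of $(\beta_j^\star,\zeta_j)$ and of $(s_j,\xi_j,\zeta_j)$ converge in $W_2$ to the corresponding product laws. Indeed, their second moments converge, and averages of bounded Lipschitz functions have variance $O(1/p)$ given $(\beta^\star,\Sigma)$. Averages of continuous functions of at most quadratic growth therefore converge. By \eqref{eq:stein} and \eqref{eq:stat},
\begin{align*}
\|F(\alpha\zeta)\|^2&\to r-\alpha^2=\tilde\alpha^2, & \ip{\zeta}{F(\alpha\zeta)}&\to a\sqrt\nu-\alpha=0,\\
\|\widetilde F(\tilde\alpha\zeta)\|^2&\to\sigma^2M(c)+\tilde\alpha^2D(c)=\alpha^2, & \ip{\zeta}{\widetilde F(\tilde\alpha\zeta)}&\to(\eta G(c)-1)\tilde\alpha=0 .
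\end{align*}
So the sequences $z_t,v_t$ of Lemma~\ref{lem:haar} satisfy \eqref{eq:se}. Set
\begin{align*}
x_t&=z_t+v_t=\prox_{\kappa h}(\beta^\star+z_t/a)-\beta^\star, & u_t&=\eta(z_t-ax_t),\\
x_t'&=z_{t+1}+v_t=(X^TX+cI)^{-1}(X^T\varepsilon+\eta v_t), & u_t'&=\eta v_t-cx_t' .
\end{align*}
By \eqref{eq:se}, $\|x_t\|^2\to\alpha^2+\tilde\alpha^2=r$.

\medskip\noindent\emph{Step 2: monotonicity.}
Let $w=\bh-\beta^\star$ and $u=X^T\varepsilon-X^TXw$. Optimality in \eqref{eq:est} says that $u\in\partial h(\beta^\star+w)$ coordinatewise. Since $x_t+\kappa u_t=z_t/a$, relation \eqref{eq:prox} gives $u_t\in\partial h(\beta^\star+x_t)$. The formula for $x_t'$ gives $u_t'+u=X^TX(x_t'-w)$. Both $\partial h$ and $X^TX$ are monotone, so
\begin{equation}\label{eq:twomono}
0\le\ip{u_t-u}{x_t-w}+\ip{u_t'+u}{x_t'-w}.
\end{equation}
Put $d_t=z_t-z_{t+1}$. The definitions give
\[
x_t'=x_t-d_t,\qquad u_t+u_t'=-\lambda x_t+c\,d_t,\qquad cx_t-u_t'=c(z_t+z_{t+1})+(2c-\eta)v_t .
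\]
By the first identity, the right side of \eqref{eq:twomono} is $\ip{u_t+u_t'}{x_t-w}-\ip{u_t'+u}{d_t}$. By the second, \eqref{eq:twomono} becomes
\[
\lambda\ip{x_t}{x_t-w}\le\ip{d_t}{cx_t-u_t'}-\ip{d_t}{cw+u}.
\]
By the third identity and \eqref{eq:se},
\[
\ip{d_t}{cx_t-u_t'}=c\big(\|z_t\|^2-\|z_{t+1}\|^2\big)+(2c-\eta)\ip{z_t-z_{t+1}}{v_t}\to0 .
\]
Now use $\ip{x_t}{x_t-w}\ge\frac12(\|x_t\|^2-\|w\|^2)$ and $\lambda>0$ to conclude that
\begin{equation}\label{eq:onestep}
\frac\lambda2\big(r-\|w\|^2\big)\le\ip{z_{t+1}-z_t}{cw+u}+\oP .
\end{equation}

\noindent\emph{Step 3: summation.}
Fix $\epsilon>0$ and an integer $T\ge1$. The left side of \eqref{eq:onestep} does not depend on $t$, and the right side telescopes. Summing over $0\le t<T$ gives
\[
\frac{\lambda T}2\big(r-\|w\|^2\big)\le\big(\|z_T\|+\|z_0\|\big)\,\|cw+u\|+\oP .
\]
On the event $\{\|w\|^2<r-\epsilon\}$ we have
\[
\|cw+u\|\le K_p:=\big(c+\|X\|_{\rm op}^2\big)\sqrt r+\|X^T\varepsilon\| .
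\]
The sequence $K_p$ does not depend on $T$. It is bounded in probability, by Assumption~\ref{a:design} and the bound $\E[\|X^T\varepsilon\|^2\mid X]\le\sigma^2\|X\|_{\rm op}^2$. Since $\|z_T\|+\|z_0\|\to2\alpha$,
\[
\limsup_{p\to\infty}\PP\big(\|w\|^2<r-\epsilon\big)
\le\limsup_{p\to\infty}\PP\Big(2\alpha K_p+1\ge\frac{\lambda T\epsilon}2\Big).
\]
The right side tends to zero as $T\to\infty$. As $\|w\|^2=p^{-1}\|\bh-\beta^\star\|_2^2$ and $r=R_h(\kappa,\nu)$, this proves the proposition. \qed

\end{document}
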